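# Three Classes Identify Class-Specific Hubs and the Directed Network of Generic Linear Dynamics, and Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-specific hubs of association networks are sought because they may drive the differences between conditions. We ask when cross-sectional data can establish this. Each class is modeled as the equilibrium of a linear stochastic system on $p$ features. The interaction matrices differ only in the outgoing effects of at most $h$ unknown hubs, and each hub may act on every feature. For any common directed graph and almost all parameter values, two classes can be explained exactly with any node as the only hub. Three classes behave differently. Suppose that $p\ge 26(h+1)$, that two of the classes have a hub of their own, and that the unknown noise is independent across features and shared by the classes. Then, for almost all parameter values, the three covariance matrices determine the hubs and, up to the unit of time, all interactions shared by two classes, with their directions and signs. The network may be dense and cyclic. Three classes also suffice for class-specific noise levels, and four for shared noise with arbitrary correlations, provided that three of the classes have their own hubs. These numbers of classes are minimal. For well-conditioned systems with shared noise, we further show that learning an unrestricted network needs exponentially many samples when few columns change, whereas a single hub can be placed on a list of bounded length from polynomially many samples.

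## Author summary

A highly connected gene or microbe is often proposed as a regulator or a drug target, although an association network has no directions. We study when such a reading is justified in a linear model of the underlying dynamics. A comparison of two groups typically cannot name the driver without further assumptions. Under the conditions stated above, a comparison of three groups typically can, and it also determines who acts on whom. No time series or targeted experiment is needed, although the number of samples required can be very large.

## Introduction

Omics studies often measure the same features in several classes, such as controls, carriers and patients, and then compare the resulting networks. Much of the interest lies in hubs. Tan et al. [1] estimate a Gaussian graphical model with hubs, and Mohan et al. [2] estimate several models that differ at a few nodes. Sánchez Gómez et al. [3] detect hubs without estimating the graph. Xu, Jiang and Jiang [4] propose EDOHA, which separates common hubs from class-specific ones, and they suggest that the latter may mediate the phenotype.

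That suggestion concerns mechanism, while these methods estimate symmetric precision matrices. Whether hubs of association networks are the keystones of a community has been examined by simulation and remains disputed [5, 6]. The standard link between mechanism and association is the Lyapunov equation, which gives the equilibrium covariance of a linearized system [7, 8]. One covariance matrix leaves about half of the interaction parameters undetermined [7, 9], and a similar ambiguity occurs in nonlinear Lotka–Volterra systems [10].

Existing results remove the ambiguity with prior knowledge. Sun and Weckwerth [11] compare the interactions of two conditions on a known reaction network. Dettling et al. [12] prove identifiability when the noise is known and the graph is known and has no two-cycles, and Améndola et al. [13] study which acyclic graphs can be distinguished. Other work uses interventions whose targets or shifts are known [14, 15]. Among these, the closest to ours is Salehkaleybar [16], who uses means and covariances under one known intervention per strongly connected component. For static structural equations, backShift [17] needs only three environments, but the interactions must stay fixed and the changes in noise must distinguish every pair of variables. In the setting of [4], the graph, the noise and the perturbed nodes are all unknown, and the interactions themselves change.

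We transfer the common and class-specific decomposition of [4] from the precision matrix to the dynamics, and we determine how many classes identify it. The class-specific hubs turn out to act as natural experiments that reveal the rest of the network. To our knowledge, this is the first result that identifies dense Gaussian dynamics from a bounded number of equilibrium covariances when the graph, the noise and the targets are all unknown.

## Materials and methods

### The general formulation

Suppose that there are $K$ classes and $p\ge2$ features. In class $k$ the features follow

$$dx_t=-B_k(x_t-\mu_k)\,dt+(2D_k)^{1/2}dw_t. \tag{1}$$

Here $w_t$ is a standard Brownian motion, the noise matrix $D_k$ is positive definite, and $B_k$ is stable, meaning that its eigenvalues have positive real parts. Column $j$ of $B_k$ describes the effects of feature $j$. We observe independent draws from the equilibrium law $N(\mu_k,\Sigma_k)$, where

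$$B_k\Sigma_k+\Sigma_kB_k^T=2D_k. \tag{2}$$

The means are unrestricted and carry no information about $B_k$. By Lyapunov's theorem, any matrix that solves (2) with positive definite $\Sigma_k$ and $D_k$ is stable. We write $\Theta_k=\Sigma_k^{-1}$, $S_k$ for the sample covariance, $e_j$ for a coordinate vector and $M[I,J]$ for a submatrix.

A *design* consists of a directed graph $\mathscr G$ and a list of hubs $(j,A)$. Here $j$ is a node, and $A$ is the nonempty proper subset of classes in which the hub is active. We set

$$B_k=B+\sum_{(j,A):\,k\in A}v_{j,A}\,e_j^T. \tag{3}$$

The matrix $B$ has free entries on its diagonal and on the edges of $\mathscr G$. The graph is arbitrary and contains any common hubs. Each effect vector $v_{j,A}$ is free in $\mathbb R^p$. A hub is *class-specific* if $A$ has one element. We assume that any two classes are separated by a hub that is active in exactly one of them.

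We consider three noise models.

- **N1:** the $D_k$ are equal and diagonal.
- **N2:** the $D_k$ are diagonal and may differ between classes.
- **N3:** the $D_k$ are equal and otherwise arbitrary.

"Almost all" refers to Lebesgue measure on the admissible parameters of the given design and noise model. Sparse graphs are therefore covered as well as dense ones.

The hub sets to be recovered are

$$H_{kl}=\{j:B_ke_j\ne B_le_j\},\qquad H=\bigcup_{k\ne l}H_{kl}.$$

An *explanation* is any family $(B_k',D_k')$ in the same noise model that solves (2) with the same $\Sigma_k$. It need not respect $\mathscr G$. Its hub sets are denoted by $H'_{kl}$ and $H'$.

**Remark 1.** *For one class, the solutions of (2) are $B_k=(D_k+Q)\Theta_k$ with $Q$ skew-symmetric [9]. Reading the precision matrix as the interaction network amounts to assuming diagonal noise and $Q=0$.*

### An estimator of the hubs and the network

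Equation (2) is linear in the unknown dynamics. Let $n$ be the smallest class size. For each candidate pattern $(H'_{kl})$ with $|H'|\le h$, solve the convex problem

$$\min\ \sum_k\|X_kS_k+S_kX_k^T-2E_k\|_F^2 \tag{4}$$

subject to $X_ke_j=X_le_j$ for $j\notin H'_{kl}$, $\operatorname{tr}E_1=p$ and $\|X_k\|_F\le\log n$. The symmetric matrices $E_k$ obey the linear constraints of the noise model. Among the patterns whose minimum is at most $n^{-1/2}$, select one with the smallest $\sum_{k<l}|H'_{kl}|$.

## Results

### Two classes

With two classes, the covariances alone exclude no candidate hub.

**Theorem 1.** *Let $K=2$. For every design and almost all parameter values, the following holds. For every node $j$ and all positive definite $D_1',D_2'$, exactly one pair of stable matrices $B_1',B_2'$ agrees outside column $j$ and produces $\Sigma_1,\Sigma_2$ with these noise matrices.*

The proof is in S1 Text. Knowing the true noise does not help, and neither does knowing that there is only one hub.

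### Three and four classes

Our main result shows that this ambiguity disappears with more classes.

**Theorem 2.** *Let the hubs of a design occupy at most $h$ nodes, and let $p\ge26(h+1)$. Assume one of the following.*

*a) The noise model is N1, $K\ge3$, and at least two classes have a class-specific hub.*

*b) The noise model is N2, $K\ge3$, and every class has a class-specific hub.*

*c) The noise model is N3, $K\ge4$, and at least three classes have a class-specific hub.*

*Then, for almost all parameter values, every explanation with $|H'|\le h$ satisfies, for some $\lambda>0$ and all $k\ne l$,*

$$H'_{kl}\supseteq H_{kl},\qquad D_k'=\lambda D_k,\qquad B_k'=\lambda B_k+\Sigma_kW_k. \tag{5}$$

*Here $W_k$ is skew-symmetric and vanishes outside $U_k'\times U_k'$, where $U_k'=\bigcap_{l\ne k}H'_{kl}$.*

The proof is in S2 Text. The true hub sets are thus the unique smallest ones among these explanations. In an explanation with those hub sets, every column shared by two classes is determined up to $\lambda$. If class $k$ has at most one column that it shares with no other class, all of $B_k$ is determined up to $\lambda$.

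Neither remaining ambiguity can be removed. The factor $\lambda$ is the unit of time, and adding $\Sigma_kW_k$ to $B_k$ leaves (2) unchanged.

The proof extends (2) algebraically to unstable systems in which pairs of nodes have opposite rates. At such a resonance, an arbitrarily weak hub effect creates a finite covariance within each pair. This splits a system of about $Kp^2/2$ coupled equations into blocks that can be solved by hand.

**Remark 2.** *The numbers of classes are minimal. For N1 and N2 this follows from Theorem 1. For N3, take $K=3$ and $s=|H|$. Regard (2) as a linear system in one symmetric noise matrix and three interaction matrices that agree outside $H$. Its solution space has dimension at least*

$$p(p-s)+3ps+\tfrac12p(p+1)-\tfrac32p(p+1)=p(2s-1).$$

*Solutions of the form (5) span at most $1+3\binom s2$ dimensions, which is smaller when $p\ge26(h+1)$. Adding a small multiple of any other solution to the truth gives an explanation that violates (5).*

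**Corollary 1.** *Under the assumptions of Theorem 2, fix $p$ and parameters outside the exceptional set, and choose the unit of time so that $\operatorname{tr}D_1=p$. As $n\to\infty$, the estimator (4) selects the true hub sets with probability tending to one. It estimates the noise and every shared column with error $O_P(n^{-1/2}\log n)$.*

The proof is in S3 Text.

### Sample size

The constants in Corollary 1 depend on the system. We now show that the network and its hubs can have very different costs. Call a system *$\kappa$-regular*, for $\kappa\ge1$, if the noise $D$ is shared, the eigenvalues of $D$ and of every $\Sigma_k$ lie in $[1/\kappa,\kappa]$, and $\|B_k\|_{\rm op}\le\kappa$. Below, $c$ and $C$ are positive constants that depend only on $\kappa$.

**Theorem 3.** *Take any $\kappa$-regular system, and let $L=\sum_{k\ge2}|H_{1k}|\ge1$. Suppose that each class has $n$ samples, where $1\le n\le cL^{-1}e^{cp/L}$. Then there is a matrix $A$ with $\|A\|_{\rm op}\le\kappa$ and $\|A\|_F\ge\sqrt p/(2\kappa)$ such that every $B_k+A$ is stable and the data laws of $(B_k,D)_k$ and $(B_k+A,D)_k$ are within total variation distance $1/2$.*

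The proof is in S4 Text. It uses the known tendency of Lyapunov equations with low-rank right sides to have nearly low-rank solutions [18]. The bound holds at every regular system, even if the noise, the hubs and their effects are known. The matrix $A$ may be dense, so methods that assume a sparse network are not excluded.

**Theorem 4.** *In a $\kappa$-regular system, $\Delta=\Sigma_2-\Sigma_1$ satisfies*

$$\sum_{j\in H_{12}}\|\Delta e_j\|^2\ \ge\ \frac{\|\Delta\|_F^2}{2\kappa^{18}}. \tag{6}$$

*Suppose further that $B_2-B_1=ve_j^T$ with $v\ne0$, and that $n\ge Cp(1+\|v\|^{-2})$. Then, with probability at least $1-4e^{-p}$, node $j$ is among the $8\kappa^{18}$ columns of $S_2-S_1$ with the largest norms.*

The proof is in S5 Text. In a regular system, the true drivers therefore carry a share of the change in covariance that does not shrink with $p$. The explanations of Theorem 1 that blame a node with a negligible share must be badly conditioned.

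## Discussion

Within the linear model, the number of classes decides whether class-specific drivers can be identified from covariances alone. Two classes are compatible with every candidate. Under the conditions of Theorem 2, three classes determine the drivers and the shared directed network, and four do so when the noise has arbitrary shared correlations. The applications in [4] have three or four classes, so study designs of this kind are already in use.

The results have limits. Theorems 1 and 2 hold outside a null set, and their hubs generically act on every feature. The interaction matrices may differ in only a few columns, so changes scattered over the whole network are not covered. We assume that the features themselves are observed, rather than only their proportions. The estimator searches over hub patterns, and we have not evaluated it numerically or optimized the constant 26. Finally, Theorem 3 requires shared noise and allows dense alternatives. Whether sparsity or class-specific noise leads to polynomial sample sizes for the whole network remains open.

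## Supporting information

### S1 Text. A one-hub system and the proof of Theorem 1

By Cramer's rule, $\Sigma_k$ is a rational function of the parameters. It is defined whenever no two eigenvalues of $B_k$, equal or distinct, sum to zero. A rational function that is nonzero at one point is nonzero almost everywhere. A rank condition may therefore be checked at a single point, and that point need not be stable.

**A one-hub system.** Take $B=D=\operatorname{diag}(z)$, a node $a$, and numbers $c_i$ for $i\ne a$. Put $u_a=0$ and $u_i=(z_i+z_a)c_i$. Substitution shows that the solution of (2) for $B-ue_a^T$ is

$$\Sigma_{aa}=1,\qquad \Sigma_{ia}=c_i,\qquad \Sigma_{ij}=\delta_{ij}+c_ic_j\Big(1+\frac{2z_a}{z_i+z_j}\Big)\quad(i,j\ne a). \tag{7}$$

Without the hub, the solution is $I$. Every design contains these systems, with $a$ any of its hubs.

**Solving for the dynamics.** Suppose that $\Sigma_2\Sigma_1^{-1}$ has simple eigenvalues and that its eigenvectors have no zero coordinate. Choose $P$ with $P^T\Sigma_1P=I$ and $P^T\Sigma_2P=\operatorname{diag}(\ell)$. The columns of $\Sigma_2P$ are those eigenvectors, so $\sigma=P^T\Sigma_2e_j$ has no zero coordinate.

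Write $B_2'=B_1'+ve_j^T$, $X=P^TB_1'P^{-T}$, $w=P^Tv$ and $E_k=P^TD_k'P$. The two equations (2) become

$$X_{il}+X_{li}=2(E_1)_{il},\qquad \ell_lX_{il}+\ell_iX_{li}+w_i\sigma_l+\sigma_iw_l=2(E_2)_{il}.$$

The diagonal equations determine $X_{ii}$ and then $w_i$. For $i\ne l$, the two equations determine $X_{il}$ and $X_{li}$, because $\ell_i\ne\ell_l$. Hence there is exactly one solution, and it is stable by Lyapunov's theorem.

**Genericity.** The supposition says that $\det[e_j,Ne_j,\dots,N^{p-1}e_j]\ne0$ for all $j$, where $N=\Sigma_1^{-1}\Sigma_2$. It is symmetric in the two classes. It therefore suffices to verify it for $\Sigma_1=I$ and one matrix $\Sigma_2=I+\Delta$ of the form (7), with distinct positive $z_i$ and nonzero $c_i$.

Such a $\Delta$ is invertible. Indeed, its block on the nodes other than $a$ is positive definite, because the Cauchy matrix $(1/(z_i+z_j))$ is, and the Schur complement of that block is negative.

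We add nodes one at a time. With two nodes, $\Delta$ has a nonzero off-diagonal entry and the claim holds. Now add a node with rate $z$ and coefficient $\varepsilon$. This borders $\Delta$ by a diagonal entry $O(\varepsilon^2)$ and a column $\varepsilon y(z)$, where

$$y_a(z)=1,\qquad y_i(z)=c_i\big(1+2z_a/(z_i+z)\big).$$

These functions are linearly independent. We can thus choose a new $z>0$ such that $\Delta^{-1}y$ has no zero coordinate and $q^Ty\ne0$ for every unit eigenvector $q$ of $\Delta$.

The eigenvalues of $\Delta\oplus0$ are simple. Up to $O(\varepsilon^2)$, the perturbed eigenvectors are $(q,\varepsilon q^Ty/\delta)$, where $\Delta q=\delta q$, and $(-\varepsilon\Delta^{-1}y,1)$. For small $\varepsilon\ne0$ they have no zero coordinate, and the eigenvalues remain simple. ∎

### S2 Text. The proof of Theorem 2

Fix a set $R_0$ that contains all hub nodes and has $2h$ or $2h+1$ elements, whichever makes $p-|R_0|$ odd. There are finitely many such sets, and every explanation with $|H'|\le h$ has $H'$ inside one of them.

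Select classes $1,2,3$ in cases a) and b), and classes $1,2,3,4$ in case c). Call the first $m$ of them *active*, where $m=2$ in case a) and $m=3$ otherwise. Make the selection so that each active class $k$ has a class-specific hub $a_k$. For the selected classes, consider the linear system

$$X_k\Sigma_k+\Sigma_kX_k^T=2E_k. \tag{8}$$

The $X_k$ must agree in all columns outside $R_0$, and the symmetric $E_k$ must obey the linear constraints of the noise model.

**Lemma 1.** *For almost all parameter values, the solutions of (8) are exactly $X_k=\lambda B_k+\Sigma_kW_k$, $E_k=\lambda D_k$, where $\lambda\in\mathbb R$ and each $W_k$ is skew-symmetric and supported on $R_0\times R_0$.*

*Proof.* These are always solutions, and they form a space of fixed dimension at all admissible parameters. The coefficients of (8) are linear in the $\Sigma_k$. It suffices to find a limit of matrices $\Sigma_k$, coming from possibly unstable parameters, at which there are no other solutions. A minor of the required size is then nonzero near that limit, and hence almost everywhere.

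**Construction of the limit.** Choose a node $o\notin R_0$. Put $R=R_0\cup\{o\}$ and $r=|R|$, and let $T$ be the complement of $R$. Then $r\ge3$, and $|T|$ is even and at least $12r$. Split $T$ into groups $T_1,\dots,T_m$, each made of at least $2r$ pairs $(j,j')$. We call $j$ a primary node and $j'$ its twin.

Fix distinct positive rates $z_i$ on $R$ and on the primary nodes, and set $z_{j'}=-z_j+\varepsilon^2$. Take $B=D=\operatorname{diag}(z)$, and switch off all hubs except the $a_k$. In active class $k$, use (7) with $a=a_k$ and the following coefficients.

- For $s\in R\setminus\{a\}$, take $c_s=\tau$.
- For a pair in $T_k$, take $c_j=t$ and $c_{j'}=\gamma_{kj}\varepsilon^2/(2z_at)$.
- For any other pair, take $c_j=\varepsilon$ and $c_{j'}=\gamma_{kj}\varepsilon/(2z_a)$.

Here $t,\tau\ne0$, and the weights $\gamma_{kj}$ are free. Let $\varepsilon\to0$. Only the denominators $z_j+z_{j'}$ tend to zero, and the corresponding entries of $\Sigma_k$ tend to $\gamma_{kj}$.

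The limit $\Sigma_k$ is therefore a sum of two matrices. The first equals (7) on $R$ and the primary nodes of $T_k$, and equals the identity elsewhere. The second is the matching matrix

$$M_k=\sum_j\gamma_{kj}(e_je_{j'}^T+e_{j'}e_j^T).$$

An inactive class has $\Sigma_k=I$ and $M_k=0$. The limits of $B_k$ and $D$ satisfy (2) by continuity.

We will impose finitely many rational nonvanishing conditions on $(t,\tau,\gamma)$, and each may be checked at a different value. The first is that every $\Sigma_k$ is invertible, which holds at $\gamma=0$.

**Eliminating the columns in $R$.** Define

$$\beta_k=\Sigma_k[T,R]\,\Sigma_k[R,R]^{-1},\qquad \Gamma_k=\Sigma_k[T,T]-\beta_k\Sigma_k[R,T],$$

and let $J_k=[I,-\beta_k]$, with columns ordered as $T,R$. Then $J_k\Sigma_k=[\Gamma_k,0]$. The blocks $Y=X_k[T,T]$ and $Z=X_k[R,T]$ do not depend on $k$. Multiplying (8) by $J_k$ and $J_k^T$ gives

$$(Y-\beta_kZ)\Gamma_k+\Gamma_k(Y-\beta_kZ)^T=2J_kE_kJ_k^T. \tag{9}$$

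For an active class, $\Gamma_k=I+M_k+t^2G_k(\tau)$. The matrix $G_k$ is supported on the primary nodes of $T_k$, and there

$$G_k(0)_{ij}=2z_{a_k}/(z_i+z_j).$$

The rows of $\beta_k$ also vanish outside these nodes. Put

$$f_k(x)=\big(1,\ (x+z_s)^{-1}:s\in R\setminus\{a_k\}\big)\in\mathbb R^r.$$

Let $\Phi_k$ have rows $f_k(z_j)^T$ at the primary nodes of $T_k$ and zero rows at their twins. By (7), $\beta_k[T_k,R]$ equals $\Phi_k$ times an invertible matrix. Any $r$ primary rows of $\Phi_k$ are independent, because a nonzero combination of the coordinates of $f_k$ has a numerator of degree at most $r-1$.

**Step 1: within a group.** For each selected class $l\ne k$, equation (9) on $T_k\times T_k$ reads

$$Y(I+M_l)+(I+M_l)Y^T=2E_l,$$

where all matrices are restricted to $T_k$.

Take two different pairs $i$ and $j$, and use the sum and difference basis within each. The equations between these pairs split into scalar systems

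$$y(1\pm\gamma_{lj})+y'(1\pm\gamma_{li})=2e,\qquad l\ne k.$$

In cases a) and b), $e=0$ and there are two equations, at least one from an active class. In case c) there are three unknowns and three equations, two of them from active classes. In each case the determinant is a nonzero polynomial in the weights. So $Y$ and the $E_l$ vanish between different pairs of $T_k$.

On a single pair, the off-diagonal equation is

$$Y_{jj'}+Y_{j'j}+\gamma_{lj}(Y_{jj}+Y_{j'j'})=2(E_l)_{jj'}.$$

Two different weights give $Y_{j'j'}=-Y_{jj}$. If the noise is diagonal, it follows that $Y_{j'j}=-Y_{jj'}$. In case c), the diagonal equations give $Y_{jj'}=Y_{j'j}=0$, and then $(E_l)_{jj'}=0$. In every case, $E_l[T_k,T_k]$ is diagonal for all $l$, and $Y$ has the block

$$\begin{pmatrix}\xi_j&\eta_j\\-\eta_j&-\xi_j\end{pmatrix}$$

on the pair $(j,j')$.

**Step 2: between groups.** We treat $T_1$ and $T_2$; other pairs of groups are handled in the same way. Put $P=Y[T_1,T_2]$, $P'=Y[T_2,T_1]^T$ and $F=2E_l[T_1,T_2]$. The matrix $F$ does not depend on $l$, and it is zero in cases a) and b). Write $\Gamma_l^i$ for the block of $\Gamma_l$ on $T_i$. Equation (9) gives

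$$P\Gamma_l^2+\Gamma_l^1P'-F=\begin{cases}\Phi_1N,&l=1,\\ N'^T\Phi_2^T,&l=2,\\ 0,&l>2.\end{cases} \tag{10}$$

Here $N$ is an invertible matrix times $Z[R,T_2]\Gamma_1^2-2E_1[R,T_2]$, and $N'$ is defined symmetrically.

We claim that (10), as a linear system in $P,P',F,N,N'$, generically has only the zero solution. Its coefficients are defined at $t=0$, so we may check this there, with weights of our choice.

Let $\Pi$ be the matching with all weights one. On $T_1$ and $T_2$, take $M_3=0$ in cases a) and b), and $M_3=\Pi$ in case c). The equations with $l>2$ give

$$F=P+P',\qquad P=-\Omega P'\Omega,$$

where $\Omega=I$ in cases a) and b), and $\Omega=\Pi$ in case c).

Take $M_1=\Pi$ on $T_1$ and $M_1=0$ on $T_2$. The equation for class 1 then gives $P'=\Pi\Phi_1N$.

Let $M$ and $M'$ be the blocks of $M_2$ on $T_1$ and $T_2$. Give each weight one on exactly $r$ pairs and weight zero on the rest. Matchings on the same group commute. Multiplying the equation for class 2 on the left by $\Omega\Pi$ therefore gives

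$$\Omega M\Phi_1N-\Phi_1N\Omega M'=\Omega\Pi N'^T\Phi_2^T. \tag{11}$$

The matrix $[\Phi_1,\Omega M\Phi_1]$ has full column rank. Indeed, if $\Phi_1x+\Omega M\Phi_1y=0$, the pairs of weight zero give $x=0$, and the pairs of weight one then give $y=0$. The same holds for $[\Phi_2,M'\Omega\Phi_2]$.

The first fact and (11) show that the rows of both $N$ and $N\Omega M'$ lie in the column space of $\Phi_2$. The second fact then forces $N=0$. Hence $P$, $P'$, $F$ and $N'$ vanish, which proves the claim.

For generic $(t,\tau,\gamma)$, the matrices $Y$ and $E_l$ thus vanish between groups. Moreover, for distinct active $k,l$,

$$Z[R,T_k]\,(I+M_l)[T_k,T_k]=2E_l[R,T_k].$$

In cases a) and b) the right side is zero, so $Z=0$. In case c), subtract the equations for the two active classes other than $k$. The difference of their matchings is generically invertible, so again $Z=0$. In every case $E_l[R,T]=0$.

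**Step 3: the rates within a group.** For active $k$, equation (9) on $T_k\times T_k$ now reads

$$Y\Gamma_k+\Gamma_kY^T=2E_k[T_k,T_k]+2\beta_kE_k[R,R]\beta_k^T.$$

For distinct primary nodes $i,j$, the entry $(j',i)$ gives $\eta_jG_k(\tau)_{ji}=0$, so $\eta_j=0$. The entry $(i,j)$ gives

$$(\xi_i+\xi_j)\,\frac{G_k(\tau)_{ij}}{2z_{a_k}}=f_k(z_i)^T\Psi f_k(z_j), \tag{12}$$

where the symmetric matrix $\Psi$ is congruent to $E_k[R,R]$. We claim that (12), as a system in $(\xi,\Psi)$, generically has a solution space of dimension at most one. It suffices to check this at $\tau=0$.

Let $\mathcal F$ be the span of $x$ and the coordinates of $f_k(x)$. A nonzero function in $\mathcal F$ has at most $r$ positive zeros. The function

$$g(x,y)=(x+y)f_k(x)^T\Psi f_k(y)$$

belongs to $\mathcal F$ in each variable. At $\tau=0$, equation (12) says that $g(z_i,z_j)=\xi_i+\xi_j$ for $i\ne j$.

Any two of the functions $g(z_i,\cdot)-\xi_i$ agree at no fewer than $2r-2\ge r+1$ positive points. They therefore all equal one function $\varphi\in\mathcal F$, with $\varphi(z_j)=\xi_j$. Hence $g(x,y)=\varphi(x)+\varphi(y)$ whenever $x$ is one of the $z_i$, and so identically.

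Setting $y=-x$ shows that $\varphi$ is odd. Its finite poles can only be negative, so it has none, and $\varphi(x)=\lambda x$. The number $\lambda$ determines both $\xi$ and $\Psi$, which proves the claim.

The limiting system $(B_k,D)$ supplies a nonzero solution of (12). Consequently, for some number $\lambda_k$,

$$Y[T_k,T_k]=\lambda_kD[T_k,T_k],\qquad E_k[R,R]=\lambda_kD[R,R].$$

**Step 4: a common unit of time.** For active $k$, let $\Lambda_k$ be the diagonal matrix equal to $\lambda_k$ on $R$ and to $\lambda_l$ on each $T_l$. It commutes with $B_k$, $\Sigma_k$ and $D$. Thus $(\Lambda_kB_k,\Lambda_kD)$ solves equation (8) for class $k$.

Subtract this solution from $(X_k,E_k)$. The first component of the difference has zero columns in $T$, and the second has zero rows in $R$. By (9), the second component vanishes entirely. By (8), $W_k=\Sigma_k^{-1}(X_k-\Lambda_kB_k)$ is skew-symmetric. Its columns in $T$ vanish, so it is supported on $R\times R$.

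Since $o\notin R_0$, the column

$$X_ke_o=\lambda_kz_oe_o+\Sigma_kW_ke_o$$

is the same for all active $k$. Computing it in another active class shows that it vanishes on $T_k$. The matrix $\Sigma_k[T_k,R]$ has full column rank, so $W_ke_o=0$. All the $\lambda_k$ therefore equal one number $\lambda$, and $W_k$ is supported on $R_0\times R_0$.

If there is an inactive class $l$, the noise is shared, so $E_l=\lambda D$. Its columns outside $R_0$ are those of $\lambda B_l$, and (8) gives the required $W_l$ in the same way. ∎

**Lemma 2.** *Suppose that a hub at node $j$ separates classes $k$ and $l$. For almost all parameter values, the vectors $\Sigma_ke_s$ and $\Sigma_le_s$ for $s\in R_0$, together with $(B_k-B_l)e_j$, are linearly independent.*

*Proof.* Say that the hub is active in class $k$. Switch off all other hubs, and use (7) with $a=j$, distinct positive rates and all $c_i=1$. Then $\Sigma_l=I$, so the vectors $\Sigma_le_s$ are independent and vanish outside $R_0$. On the rows $i\notin R_0$, the remaining vectors are the values at $z_i$ of

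$$1,\qquad 1+\frac{2z_j}{x+z_s}\quad(s\in R_0\setminus\{j\}),\qquad -(x+z_j).$$

A nontrivial combination of these functions has at most $|R_0|$ positive zeros. There are more than $|R_0|$ such rows, which proves independence. ∎

**Completion of the proof.** Take an explanation and choose $R_0\supseteq H'$. Apply Lemma 1 to selections that all contain class 1 and together cover every class. The noise of class 1 makes their values of $\lambda$ equal and positive. Hence $D_k'=\lambda D_k$ and $B_k'=\lambda B_k+\Sigma_kW_k$ for all $k$, with $W_k$ supported on $R_0\times R_0$.

If $j\in R_0\setminus H'_{kl}$, then

$$\lambda(B_k-B_l)e_j+\Sigma_kW_ke_j-\Sigma_lW_le_j=0.$$

Lemma 2 rules out $j\in H_{kl}$, so $H'_{kl}\supseteq H_{kl}$. The first term is therefore zero. Applying Lemma 2 to any hub that separates $k$ and $l$ gives $W_ke_j=0$. By skew-symmetry, $W_k$ is supported on $U_k'\times U_k'$. ∎

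### S3 Text. The proof of Corollary 1

S2 Text uses positivity of the competing noise only to obtain $\lambda>0$, which also follows from $\operatorname{tr}E_1=p$. Suppose that a pattern does not contain the true hub sets. Then the population version of its affine system has no solution, and its population residual norm is bounded away from zero.

Replacing $\Sigma_k$ by $S_k$ changes the residual norm by $O_P(n^{-1/2}\log n)$, uniformly over the feasible set. Each of these finitely many patterns is thus rejected with probability tending to one. The true pattern has squared residual $O_P(1/n)$, so it is accepted and selected with probability tending to one.

Its minimizer has population residual norm $O_P(n^{-1/2}\log n)$. For a fixed consistent affine system, the distance to the solution set is at most a constant times the residual norm. By Theorem 2, the noise and the shared columns are constant on that set. ∎

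### S4 Text. The proof of Theorem 3

Suppose that $B\Sigma+\Sigma B^T=2D$ and $\Theta=\Sigma^{-1}$. Then $\Theta B+B^T\Theta=2\Theta D\Theta$, so every symmetric $X$ satisfies

$$\operatorname{tr}\{\Theta X\Theta(BX+XB^T)\}=2\operatorname{tr}(X\Theta X\,\Theta D\Theta). \tag{13}$$

Let $\mathcal LX=B_1X+XB_1^T$. Equip the symmetric matrices with the inner product $\langle X,X'\rangle=\operatorname{tr}(\Theta_1X\Theta_1X')$. Its norm is within a factor $\kappa$ of the Frobenius norm.

By (13) and regularity, $\langle X,\mathcal LX\rangle\ge\alpha\langle X,X\rangle$ and $\|\mathcal L\|\le\alpha'$, where $0<\alpha<\alpha'$ depend only on $\kappa$. With $s=\alpha/\alpha'^2$, it follows that

$$\|I-s\mathcal L\|\le\rho:=(1-\alpha^2/\alpha'^2)^{1/2}<1.$$

Put $\Delta_k=\Sigma_k-\Sigma_1$ and $V_k=B_k-B_1$. Subtracting the equations (2) gives

$$\mathcal L\Delta_k=-(V_k\Sigma_k+\Sigma_kV_k^T). \tag{14}$$

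The right side has rank at most $2|H_{1k}|$ and operator norm at most $4\kappa^2$. Hence $\|\Delta_k\|_F^2\le C|H_{1k}|$.

Let $d=\lfloor p/(4L)\rfloor$. Let $\mathcal V$ be the sum of the column spaces of $B_1^i\mathcal L\Delta_k$ over $0\le i<d$ and all $k$. Then $\dim\mathcal V\le p/2$. The matrix $\Delta_k-(I-s\mathcal L)^d\Delta_k$ is a polynomial in $\mathcal L$ of degree less than $d$, applied to $\mathcal L\Delta_k$. Its columns therefore lie in $\mathcal V$.

For small $c$, the hypothesis on $n$ implies $p\ge4$. Choose a skew-symmetric $Q$ that vanishes on $\Theta_1\mathcal V$, has rank at least $p/2-1\ge p/4$, and has all nonzero singular values equal to one. The matrix $A=Q\Theta_1$ has the stated norms, and

$$(B_k+A)\Sigma_k+\Sigma_k(B_k+A)^T=2D+F_k,\qquad F_k=A\Delta_k+\Delta_kA^T.$$

Since $A$ vanishes on $\mathcal V$, there is a constant $c'>0$, depending only on $\kappa$, with

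$$\sum_k\|F_k\|_F^2\le CL\rho^{2d}\le CLe^{-c'p/L}.$$

By taking $c$ small, we make $n\sum_k\|F_k\|_F^2$ as small as we wish. In particular, $2D+F_k\succeq\kappa^{-1}I$, so $B_k+A$ is stable.

Let $\Sigma_k'$ be its equilibrium covariance with noise $D$. The difference $X=\Sigma_k-\Sigma_k'$ solves $(B_k+A)X+X(B_k+A)^T=F_k$. Applying (13) to $B_k+A$, $\Sigma_k$ and $D+F_k/2$ gives $\|X\|_F\le C\|F_k\|_F$.

With the means kept fixed, the Kullback–Leibler divergence between the two Gaussian data laws is therefore at most $Cn\sum_k\|F_k\|_F^2\le1/2$. Pinsker's inequality finishes the proof. ∎

### S5 Text. The proof of Theorem 4

Put $Y=\Theta_1\Delta\Theta_1$. By (13),

$$\operatorname{tr}(Y\mathcal L\Delta)\ge2\kappa^{-4}\|\Delta\|_F^2.$$

Let $P$ be the orthogonal projection onto the span of $\Sigma_2e_j$, $j\in H_{12}$. By (14), $(I-P)(\mathcal L\Delta)(I-P)=0$. Hence

$$\operatorname{tr}(Y\mathcal L\Delta)\le\sqrt2\,\|YP\|_F\,\|\mathcal L\Delta\|_F\le2\sqrt2\,\kappa\,\|YP\|_F\|\Delta\|_F.$$

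The identity $\Delta\Theta_1\Sigma_2=\Sigma_2\Theta_1\Delta$ gives

$$\|YP\|_F\le\kappa\,\|(Y\Sigma_2)[\cdot,H_{12}]\|_F\le\kappa^4\|\Delta[\cdot,H_{12}]\|_F.$$

These three inequalities prove (6).

Now let $B_2-B_1=ve_j^T$. Equation (14) gives $2\kappa\|\Delta\|_F\ge\|v\|/\kappa$, so $b:=\|\Delta e_j\|\ge c\|v\|$ by (6). For $n\ge p$, a Gaussian sample covariance satisfies

$$\|S_k-\Sigma_k\|_{\rm op}\le C_0\|\Sigma_k\|_{\rm op}\sqrt{p/n}$$

with probability at least $1-2e^{-p}$, where $C_0$ is an absolute constant [19]. Under the stated sample size, all column norms of $S_2-S_1$ are thus within $b/4$ of those of $\Delta$, with probability at least $1-4e^{-p}$.

On this event, any column that ranks at least as high as column $j$ has true norm at least $b/2$. By (6), there are at most $4\|\Delta\|_F^2/b^2\le8\kappa^{18}$ such columns. ∎
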